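# Gain Ratio Multisplits of Ordered Attributes: Two Intervals for Two Classes, Boundedly Many for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gain Ratio charges a partition for the entropy of its interval sizes, so it can decide by itself how many intervals a numerical attribute receives. We ask what it decides when the class distribution follows a trend along the attribute. With two classes and a monotone class frequency, the answer is exactly two: every informative partition of higher arity is strictly improved by merging two adjacent intervals. Consequently, the best of all groupings of a nominal attribute is also binary, and can be found by sorting. With more classes, and class distributions ordered by likelihood ratio, three intervals can be necessary. We prove that the arity is nevertheless bounded by an absolute constant, independent of the number of classes, the sample size, and the strength of the trend. Both results carry over to large random samples from populations with positive class probabilities. Neither holds for the Normalized Distance Measure or the Balanced Gain.

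**Keywords:** supervised learning, numerical attributes, optimal partitions, Gain Ratio, monotone likelihood ratio

## 1. Introduction

A decision tree learner that may cut a numerical range into several intervals has to settle their number. It can impose a limit, apply a stopping rule, or leave the choice to the evaluation function. The last option requires a function that penalizes fragmentation. The best known is Quinlan's (1986) *Gain Ratio*, the default criterion of C4.5 (Quinlan, 1993).

Much is known about where this function places its cuts. Fayyad and Irani (1992) showed that entropy-optimal binary cuts fall on boundary points. Elomaa and Rousu (1999) extended this to multisplits and to the Gain Ratio, although that function is neither convex nor cumulative. They also gave a small sample whose best binary partition outscores its best ternary one. In their experiments multisplitting was no more accurate than binarization.

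This paper asks *how many* cuts the Gain Ratio makes. We consider attributes along which the class distribution follows a trend, as in a logistic model. Here every additional cut adds information. Moreover, the best binary cut may retain an arbitrarily small fraction of the information, even with two classes (Bhatt et al., 2021). One might therefore expect the arity to grow for weak trends, or at least with the number of classes. Our main results are the following.

- With two classes and a non-constant monotone class frequency, every optimal multisplit is binary (Theorem 1). The same holds for any number of classes if the class distribution moves along a line. For two classes, this also determines the best grouping of a nominal attribute over all arities.
- For any number of classes, an attribute ordered by likelihood ratio has an optimal multisplit of arity below an absolute constant (Theorem 2). Our constant, 250,000, is crude. An example shows that it cannot be replaced by two.
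- On a large random sample, the optimal arity equals that of a population optimum, except with exponentially small probability (Theorem 3). The trend therefore need not hold in the sample itself.
- The arity is unbounded for unimodal attributes, for three-class nominal attributes, and for two close relatives of the Gain Ratio (Theorems 4 and 5).

Section 2 fixes the setting and reviews earlier work. Sections 3 and 4 prove the two arity bounds, and Section 5 treats random samples. Section 6 discusses the limits of the results, and Section 7 concludes.

## 2. Problem setting

### 2.1. Cells and evaluation functions

There are $m$ classes, indexed by $y$. A set of examples is represented by its vector $x$ of class counts, called a *cell*. Its size is $|x|=\sum_y x_y>0$. We allow non-negative real counts, which covers weighted samples and populations. Logarithms are natural, $H$ denotes entropy, and $\varphi(u)=u\ln u$.

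For non-negative numbers and for cells, respectively, define

$$K(u_1,\dots,u_k)=\varphi\Big(\sum_i u_i\Big)-\sum_i\varphi(u_i),$$

$$I(x_1,\dots,x_k)=K(|x_1|,\dots,|x_k|)-\sum_y K(x_{1y},\dots,x_{ky}).\tag{1}$$

The function $K$ is homogeneous of degree one and non-decreasing in each argument. Dividing $I$ and $K(|x_1|,\dots,|x_k|)$ by the total size gives the Information Gain $IG$ and the split information $\kappa$. For $k\ge2$ the Gain Ratio is $GR=IG/\kappa\in[0,1]$. A partition is *optimal* if it maximizes $GR$ over all arities $k\geq 2$.

Given $\lambda>0$, we linearize the ratio in the usual way (Dinkelbach, 1967):

$$J(x_1,\dots,x_k)=I(x_1,\dots,x_k)-\lambda K(|x_1|,\dots,|x_k|).$$

Thus $J$ has the sign of $GR-\lambda$. We can also write

$$J=\sum_iF(x_i)-F\Big(\sum_ix_i\Big),\qquad F(x)=|x|\big(\ln m-H(x/|x|)\big)+\lambda\varphi(|x|).\tag{2}$$

In particular, merging some cells lowers $J$ by exactly their own $J$ value.

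We shall also need the quantity

$$M(u,z,w)=K(u+z,w)-K(z,w)=\varphi(u+z+w)-\varphi(u+z)-\varphi(z+w)+\varphi(z).$$

It is symmetric in $u$ and $w$, and equals $K(u,z,w)-K(u,z)-K(z,w)$.

### 2.2. Attributes with a trend

A *bin* consists of all examples that share one value of the attribute. The attribute is represented by its sequence of bins.

**Definition 1.** A sequence of cells $x_1,\dots,x_k$ is *linear* if the distributions $x_i/|x_i|$ lie on a line in this order, repetitions being allowed. It is *ordered* if, for some numbering of the classes,

$$x_{iy}\,x_{jy'}\ge x_{iy'}\,x_{jy}\qquad\text{whenever } i<j\text{ and }y<y'.$$

Both properties survive merging adjacent cells and reversing the sequence. For two classes, both say that the class frequency is monotone.

The second property is total positivity of order two, or monotone likelihood ratio (Karlin, 1968). It holds in every multinomial logistic population whose logits are affine in the attribute. Gaussian classes with a common variance are a special case.

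### 2.3. Earlier work

For a prescribed arity, the shape of a minimum impurity grouping is well understood (Breiman et al., 1984; Burshtein et al., 1992; Coppersmith, Hong, & Hosking, 1999). Elomaa and Rousu (2000) reduced the candidate cuts of a numerical attribute to segment borders. Almuallim, Akiba, and Kaneda (1996) optimized the Gain Ratio over tree-structured attributes.

Up to scaling and sign, $J$ is the deterministic information bottleneck objective of Strouse and Schwab (2017). Nguyen and Nguyen (2020) optimize it for two classes by dynamic programming. Their single-threshold result assumes in advance that there are two groups. The cardinality result of Tang and Chen (2026) concerns randomized encodings of a source that is itself binary.

We know of no published bound on the optimal arity of the Gain Ratio other than by counting candidate cuts.

## 3. Linear attributes are split in two

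We first compare two cells, then three. For class distributions $P$ and $Q$ let

$$\Delta(P,Q)=\sum_y\frac{(P_y-Q_y)^2}{P_y+Q_y}.$$

Terms of the form $0/0$ are omitted throughout. Part (ii) of the next lemma also follows from known contraction bounds for binary-input channels (Polyanskiy & Wu, 2017).

**Lemma 1.** *Let $a,b>0$.*

*(i) The ratio $I(aP,zQ)\big/\big(z\ln(1+a/z)\big)$ is non-decreasing in $z>0$.*

*(ii) $GR(aP,bQ)\le\Delta(P,Q)$.*

**Proof:** The function $e(p)=I(pP,(1-p)Q)$ vanishes at 0 and 1, and

$$-e''(p)=\sum_y\frac{(P_y-Q_y)^2}{pP_y+(1-p)Q_y}.$$

Each denominator is at least $p(1-p)(P_y+Q_y)$. Hence $\Delta(P,Q)K(p,1-p)-e(p)$ is concave. It vanishes at both ends, which gives (ii).

Put $g(p)=-(1-p)\ln(1-p)$. The ratio in (i) is $e(p)/g(p)$ at $p=a/(a+z)$. Fix $p_0\in(0,1)$, and let $\theta=e(p_0)/g(p_0)$ and $f=e-\theta g$. We must show that $f\ge0$ on $[0,p_0]$.

The function $f$ vanishes at $0$, $p_0$, and $1$. Moreover, $-(1-p)f''(p)=-(1-p)e''(p)-\theta$ is non-increasing. So $f$ is concave on some interval $[0,s]$ and convex on $[s,1]$. If $p_0\le s$, concavity suffices. Otherwise convexity gives $f\ge0$ on $[s,p_0]$, and concavity then gives it on $[0,s]$. □

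In the next two lemmas $aP,bQ,cR$ is a linear sequence, scaled so that $a+b+c=1$. Expanding the entropies gives

$$I(aP,bQ,cR)=I(aP,(1-a)Q)+I(cR,(1-c)Q)+\Gamma,\tag{3}$$

where

$$\Gamma=H(aP+bQ+cR)+H(Q)-H(aP+(1-a)Q)-H(cR+(1-c)Q).$$

**Lemma 2.** $\Gamma\ge ac\,\min\{\Delta(P,Q),\Delta(Q,R)\}$.

**Proof:** Write $D=P-R$, $P-Q=\sigma D$, and $Q-R=\tau D$, with $\sigma+\tau=1$. We may assume $\sigma,\tau>0$, since otherwise both sides vanish. The quantity $\Gamma$ is a mixed second difference of $H$. By Jensen's inequality,

$$\Gamma=ac\sum_y\int_0^1\!\!\int_0^1\frac{\sigma\tau D_y^2\,ds\,dt}{Q_y+(sa\sigma-tc\tau)D_y}\ \ge\ ac\sum_y\frac{\sigma\tau D_y^2}{N_y},$$

where $N_y=Q_y+(a\sigma-c\tau)D_y/2$.

Suppose $D_y>0$. Put $u=P_y+Q_y$ and $v=Q_y+R_y=u-D_y$. Then $N_y\le u/2$. Also $v\ge\tau D_y$, so $\tau u\le(1+\tau)v$. Therefore $\sigma/u+\tau/v\le2/u\le1/N_y$. Multiplying by $\sigma\tau D_y^2$ gives

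$$\frac{\sigma\tau D_y^2}{N_y}\ge\tau\frac{(P_y-Q_y)^2}{P_y+Q_y}+\sigma\frac{(Q_y-R_y)^2}{Q_y+R_y}.$$

By symmetry this also holds when $D_y<0$. Summing over $y$ proves the claim. □

**Lemma 3.** *If $J(aP,bQ)\ge0$ and $J(bQ,cR)\ge0$, then $J(aP+bQ,cR)>J(bQ,cR)$.*

**Proof:** The function $\gamma(z)=z\ln(1+a/z)$ is increasing, and $I(aP,bQ)\ge\lambda K(a,b)\ge\lambda\gamma(b)$. By Lemma 1(i),

$$I(aP,(1-a)Q)-I(aP,bQ)\ge\lambda\big(\gamma(1-a)-\gamma(b)\big)=\lambda\Big(-\varphi(1-a)-b\ln\frac{1-c}{b}\Big).$$

The corresponding inequality holds with $aP$ and $cR$ exchanged. Lemmas 1(ii) and 2 give $\Gamma\ge\lambda ac$. Insert these three bounds in (3) and use $(1-a)(1-c)=b+ac$. We obtain

$$I(aP,bQ,cR)-I(aP,bQ)-I(bQ,cR)\ge\lambda\Big(M(a,b,c)-b\ln\Big(1+\frac{ac}b\Big)+ac\Big)>\lambda M(a,b,c).$$

Thus $J(aP,bQ,cR)>J(aP,bQ)+J(bQ,cR)$. By (2), this is the claim. □

**Theorem 1.** *In a linear sequence of at least three cells with positive Gain Ratio, merging some two adjacent cells strictly increases the Gain Ratio.*

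**Proof:** Let $\lambda=GR(x_1,\dots,x_k)$, so that $J(x_1,\dots,x_k)=0$. If no merge is an improvement, then $J(x_j,x_{j+1})\ge0$ for every $j$.

Put $J_j=J(x_1+\dots+x_j,\,x_{j+1})$. Then $J_1\ge0$. For $j\ge2$, apply Lemma 3 inductively to the cells $x_1+\dots+x_{j-1}$, $x_j$, and $x_{j+1}$. This gives $J_j>0$. But by (2), $\sum_jJ_j=J(x_1,\dots,x_k)=0$, a contradiction. □

On a linear attribute, therefore, the single scan used in binarization already finds an optimal multisplit.

**Corollary 1.** *Consider two classes and a nominal attribute with $V$ values and positive Information Gain. Every optimal grouping of the values has two groups, separated by a threshold on the class frequency. One can be found from the class counts in time $O(V\log V)$.*

**Proof:** The groups of any grouping become a linear sequence when sorted by class frequency. So an optimal grouping is binary by Theorem 1.

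The rest is the standard convexity argument (cf. Coppersmith et al., 1999). Let $\lambda$ be the optimum and $x$ the total count vector. The function $F$ is strictly convex: its first term is convex and is affine only along rays from the origin, where its second term is strictly convex. Hence $J(z,x-z)$ attains its maximum over the convex hull of the subset sums $z$ only at vertices. These vertices are the threshold sets, which sorting enumerates. □

**Example.** Linearity cannot be replaced by orderedness. The three-class sequence

$$(1,100,0),\quad(1,100,1),\quad(0,100,1)$$

is ordered. Its Gain Ratio is $0.004846\ldots$, whereas both binary partitions score $0.004801\ldots$

## 4. Ordered attributes with any number of classes

The example suggests that further classes might support further intervals indefinitely. They do not.

**Theorem 2.** *Let $x_1,\dots,x_k$ be an ordered sequence with $k\ge250{,}000$ and $0<GR<1$. Then the Gain Ratio can be strictly increased, either by merging two adjacent cells or by retaining only one cut. Hence every ordered attribute has an optimal partition with fewer than 250,000 intervals.*

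The second assertion follows from the first, because an optimum of 0 or 1 is also attained by a binary partition. Indeed, $GR=1$ means that no class is divided between intervals, and merging preserves this.

Throughout this section $0<\lambda<1$ and $\rho=1-\lambda$. We show that if every adjacent pair has Gain Ratio at least $\lambda$, then some binary partition exceeds $\lambda$. The estimates must hold uniformly for $\lambda$ near 0 or 1, and for cells of very different sizes.

We use the functions

$$\omega(z)=z\ln(1+1/z),\qquad L(z)=K(z,1)=\ln(1+z)+\omega(z).$$

Note that $\omega(z)=zL'(z)$ is increasing, and that $z/(1+z)\le\omega(z)<1$.

### 4.1. One pair of adjacent cells

Suppose $GR(x,x')\ge\lambda$. Draw a class $y$ from the class distribution of $x'$, and put $R=x_y/x'_y$ and $r=|x|/|x'|$. By (1),

$$\mathbb E R\le r,\qquad\mathbb E L(R)\le\rho L(r).\tag{4}$$

For $0<t\le1$ we write

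$$X=tR,\qquad s=tr,\qquad T=\frac X{1+X},\qquad G=\exp\Big(\frac{\mathbb E\ln(1+X)}{\rho}\Big).$$

**Lemma 4.** *Under (4),*

$$\text{(i) }\ G\,\mathbb ET\le s,\qquad\text{(ii) }\ G\le1+s/\rho,\qquad\text{(iii) }\ G\,\big(\mathbb E\sqrt T\big)^2\le s\,e^{-\lambda/4}.$$

**Proof:** Let $\Phi(t)=\rho L(tr/\rho)-\mathbb EL(tR)$. We first show that

$$\Phi(t)\ge(t/t_1)\,\Phi(t_1)\qquad\text{if }t\le t_1\text{ and }\Phi(t_1)\ge0.\tag{5}$$

Put $\theta=t/t_1$, $z_0=t_1r/\rho$, and $\mu=\ln(1+\theta z_0)/\ln(1+z_0)\ge\theta$. The function $(L(\theta z)-\mu L(z))/z$ has derivative

$$\big(\mu\ln(1+z)-\ln(1+\theta z)\big)/z^2.$$

The ratio $\ln(1+\theta z)/\ln(1+z)$ is non-decreasing, because both terms vanish at 0 and the ratio of their derivatives is non-decreasing. So the function attains its maximum $\nu$ at $z_0$. It tends to 0 at infinity, whence $\nu\ge0$.

Thus $L(\theta z)\le\mu L(z)+\nu z$, with equality at $z_0$. Taking expectations at $z=t_1R$ gives $\Phi(t)\ge\mu\Phi(t_1)$, which proves (5). Since $\Phi(1)\ge0$ by (4), we have $\Phi\ge0$ on $(0,1]$.

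Next put $z=s/\rho$. The inequality $\ln u\ge1-1/u$ at $u=(1+1/X)/(1+1/z)$ gives

$$\omega(X)\ge X\big(\ln(1+1/z)-1/z\big)+(1+1/z)T,$$

and this also holds at $X=0$. The coefficient of $X$ is negative and $\mathbb EX\le s$. If $\mathbb ET=0$ the lemma is trivial. Otherwise

$$\frac{\mathbb E\,\omega(X)}\rho\ge\omega(z)-1+\frac{(1+z)\,\mathbb ET}{s}\ge L(z)+\ln\frac{\mathbb ET}s.$$

Rearranging gives

$$G\,\mathbb ET\le s\,e^{-\Phi(t)/\rho}.\tag{6}$$

This proves (i). Since $dG/dt=G\,\mathbb ET/(\rho t)\le r/\rho$ and $G\to1$ as $t\to0$, it also proves (ii).

For (iii) we use the representation

$$L(X/t)=\int_0^\infty\frac X{X+v}\,\min\{1/t,1/v\}\,dv.\tag{7}$$

Call $v>0$ *good* if $\mathbb E[X/(X+v)]\le\rho s/(s+v)$. By (4) and (7), some $v$ is good. There are three cases.

a) Suppose $s\le1/2$. For a good $v$, the Cauchy–Schwarz inequality gives
$$(\mathbb E\sqrt X)^2\le\mathbb E[X/(X+v)]\;\mathbb E[X+v]\le\rho s.$$
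Since $\sqrt T$ is a concave increasing function of $\sqrt X$, we get $(\mathbb E\sqrt T)^2\le\rho s/(1+\rho s)$. By (ii),
$$G(\mathbb E\sqrt T)^2\le s\Big(1-\lambda\frac{1-s}{1+\rho s}\Big)\le s(1-\lambda/3).$$

b) Suppose some $v\le1/2$ is good. Factor $T=\frac X{X+v}\big(v+(1-v)T\big)$. Cauchy–Schwarz, (i), and (ii) give
$$G(\mathbb E\sqrt T)^2\le\frac{\rho s}{s+v}\Big(v+\frac{vs}\rho+(1-v)s\Big)=s\Big(\rho+\frac{\lambda sv}{s+v}\Big)\le s(1-\lambda/2).$$

c) Suppose $s>1/2$ and no $v\le1/2$ is good. Let $t_1=\min\{2t,1\}$. We claim that $\mathbb EL(t_1R)\le\rho L(t_1r)$. If $t\ge1/2$, this is (4). If $t<1/2$, then by (7) the difference $L(X/t)-L(2X)$ is a non-negative mixture of the functions $X/(X+v)$ with $v\le1/2$. Its mean is thus at least $\rho(L(r)-L(2s))$, and subtracting from (4) proves the claim. Therefore
$$\Phi(t_1)\ge\rho\big(L(t_1r/\rho)-L(t_1r)\big)\ge\rho\,\omega(1/2)\ln(1/\rho)\ge\rho\lambda/2.$$
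By (5), $\Phi(t)\ge\rho\lambda/4$. Now (iii) follows from (6) and $(\mathbb E\sqrt T)^2\le\mathbb ET$. □

### 4.2. Carrying a bound along the attribute

Orderedness enters only through the following lemma. Its second part is a classical rearrangement argument (cf. Lorentz, 1953). In the triples below, the vectors called $u$ and $w$ may be zero.

**Lemma 5.** *Let $u,x,w$ be ordered. If $x_y=0$, then $u_y=0$ or $w_y=0$. Draw $y$ from the class distribution of $x$, and put $Z=u_y/x_y$ and $C=w_y/x_y$. If $g$ has a non-negative mixed derivative, then $\mathbb Eg(Z,C)$ does not decrease when $Z$ and $C$ are made independent.*

**Proof:** Let $x_y=0$ and choose $y'$ with $x_{y'}>0$. Definition 1 gives $w_y=0$ if $y'>y$, and $u_y=0$ if $y'<y$.

Next, $Z$ is non-increasing and $C$ is non-decreasing in $y$. Hence
$$g(Z_y,C_y)+g(Z_{y'},C_{y'})\le g(Z_y,C_{y'})+g(Z_{y'},C_y).$$
Average this over independent $y$ and $y'$. □

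**Definition 2.** With $Z$ as above, let $\psi_{u|x}(t)=\mathbb E\ln(1+tZ)$. For $\alpha,\beta\ge0$, the vector $u$ is *$(\alpha,\beta)$-bounded at $x$* if

$$\psi_{u|x}(t)\le\rho\alpha+\rho\ln\Big(1+\frac{\beta t}{\rho|x|}\Big)\qquad\text{for }0\le t\le1.$$

One can regard $\beta$ as an effective size of $u$. Equality holds with $(\alpha,\beta)=(0,|u|)$ when a fraction $\lambda$ of $x$ belongs to classes absent from $u$, and the rest of $x$ is proportional to $u$. The next lemma lets us shrink $\beta$ at each step, at a smaller cost in $\alpha$.

**Lemma 6.** *Let $u,x,x'$ be ordered, let $GR(x,x')\ge\lambda$, and let $u$ be $(\alpha,\beta)$-bounded at $x$. Then, for both $\varepsilon=0$ and $\varepsilon=\lambda/20$, the vector $u+x$ is $(\alpha+\varepsilon,\ |x|+e^{-2\varepsilon}\beta)$-bounded at $x'$. If $|x|\ge|x'|$, then also*

$$\psi_{u+x|x'}(1)\le\rho\alpha+\rho\ln\frac{4(|x|+\beta)}{|x'|}.\tag{8}$$

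**Proof:** We use the notation of Section 4.1, and Lemma 5 with $w=x'$. By the first part of that lemma,

$$\psi_{u+x|x'}(t)=\mathbb E\ln(1+X)+r\,\mathbb E\Big[C\ln\Big(1+\frac{tZ}{C+t}\Big)\Big].$$

The bracketed function has $Z$-derivative $tC/(C+t+tZ)$, which increases with $C$. Making $Z$ and $C$ independent and returning to the distribution of $x'$, we obtain

$$\psi_{u+x|x'}(t)\le\mathbb E\ln(1+X)+\mathbb E\,\psi_{u|x}(T)\le\rho\big(\alpha+\ln G+\mathbb E\ln(1+BW)\big),\tag{9}$$

where $W=GT/s$ and $B=\beta s/(\rho|x|G)$. By Lemma 4, $\mathbb EW\le1$ and $\mathbb E\sqrt W\le e^{-\lambda/8}\le1-\lambda/9$. We claim that

$$\mathbb E\ln(1+BW)\le\ln\big(1+\varepsilon+(1-\varepsilon)B\big).\tag{10}$$

For $\varepsilon=0$ this is Jensen's inequality. For $\varepsilon=\lambda/20$, put $p=B/(1+B)$ and $U=1+p(W-1)$, so that $1+BW=(1+B)U$. Since $U\le\max\{1,W\}$, we have $|\sqrt U-1|\ge\frac p2|\sqrt W-1|$. Hence

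$$\ln U\le2(\sqrt U-1)=(U-1)-(\sqrt U-1)^2\le\Big(p-\frac{p^2}4\Big)(W-1)+\frac{p^2}2(\sqrt W-1).$$

Thus $\mathbb E\ln U\le-p^2\lambda/18\le\ln(1-p^2\varepsilon)$. As $(1+B)p^2\ge B-1$, inequality (10) follows.

Insert (10) in (9), and use $G\le1+s/\rho$ and $(1-\varepsilon)/(1+\varepsilon)\le e^{-2\varepsilon}$. The result is

$$\psi_{u+x|x'}(t)\le\rho(\alpha+\varepsilon)+\rho\ln\Big(1+\frac s\rho+\frac{e^{-2\varepsilon}\beta s}{\rho|x|}\Big).$$

This is the first assertion, since $s=t|x|/|x'|$.

For (8), take $t=1$ in the first inequality of (9). By (4) and $\omega(R)\ge T$, we have $\mathbb E\ln(1+R)\le\rho L(r)-\mathbb ET$. Also $\psi_{u|x}(T)\le\rho\alpha+\rho\ln(1+\beta/|x|)+T$. Finally, $L(r)\le\ln(4r)$ for $r\ge1$. Adding these bounds gives (8). □

**Lemma 7.** *Let $u,x,w$ be ordered. Suppose that $u$ is $(\alpha,\beta)$-bounded and $w$ is $(0,|w|)$-bounded at $x$. Then*

$$\sum_yM(u_y,x_y,w_y)\le\rho\big(M(\beta,|x|,|w|)+\alpha|w|+\lambda D\big)$$

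*holds with $D=K(|x|,|w|)$. It also holds with $D=3|w|$, provided that $|w|\ge|x|$ or*

$$\psi_{u|x}(1)\le\rho\alpha+\rho\ln\big(4(1+\beta/|x|)\big).\tag{11}$$

**Proof:** Scale so that $|x|=1$, and put $c=|w|$. By Lemma 5, the sum is at most $\mathbb EM(Z,1,C)$ with $Z$ and $C$ independent. We have $\mathbb EC\le c$ and

$$M(Z,1,C)=\int_0^C\ln\Big(1+\frac Z{1+v}\Big)dv=\int_0^Z\ln\Big(1+\frac C{1+v}\Big)dv.\tag{12}$$

Applying Definition 2 first to $Z$ and then to $C$ gives

$$\mathbb EM(Z,1,C)\le\rho\alpha c+\rho^2M(\beta/\rho,1,c/\rho)=\rho\big(\alpha c+M(\beta,\rho,c)\big).$$

Since $-\partial_zM(\beta,z,c)\le\ln(1+c/z)$, and this bound decreases in $z$,

$$M(\beta,\rho,c)-M(\beta,1,c)\le\int_\rho^1\ln(1+c/z)\,dz\le\min\{\lambda L(c),\ c\ln(1/\rho)\}.$$

This proves the first assertion. It also proves the second if $c\ge1$, when $L(c)\le c\ln4$, or if $\lambda\le3/4$, when $\ln(1/\rho)\le2\lambda$.

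In the remaining case $c<1$, $\lambda>3/4$, and (11) holds. By (12), $\mathbb EM(Z,1,C)\le c\,\psi_{u|x}(1)$ and $M(\beta,1,c)\ge c\ln((1+\beta)/2)$. So the sum is at most $\rho(M(\beta,1,c)+\alpha c+c\ln8)$, and $\ln8<3\lambda$. □

### 4.3. Finding a better binary partition

**Proof of Theorem 2:** Let $\lambda$ be the Gain Ratio of the sequence, and suppose that neither operation improves it. As in Theorem 1, every adjacent pair has Gain Ratio at least $\lambda$. Write

$$n_j=|x_j|,\qquad p_j=n_1+\dots+n_j,\qquad s_j=n_{j+1}+\dots+n_k.$$

By Lemma 6 with $\varepsilon=0$, the prefix $x_1+\dots+x_{j-1}$ is $(0,p_{j-1})$-bounded at $x_j$. Reversing the sequence shows that the suffix $x_{j+1}+\dots+x_k$ is $(0,s_j)$-bounded at $x_j$.

Similarly, $x_j$ alone is $(0,n_j)$-bounded at $x_{j+1}$. It satisfies (11) there, by (4) and $L(r)\le1+\ln(1+r)$.

Now suppose that the prefix is $(\alpha,\beta)$-bounded at $x_j$, and let $\beta+n_j\le p'\le p_j$. Apply the identity

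$$K(u+z,z'+w)=K(z,z')+M(u,z,z'+w)+M(z,z',w)$$

class by class, with $z$ and $z'$ taken from $x_j$ and $x_{j+1}$, and $u$ and $w$ from the cells before and after them. By (1) and Lemma 7,

$$\sum_yK\Big(\sum_{i\le j}x_{iy},\sum_{i>j}x_{iy}\Big)\le\rho\big(K(p',s_j)+\alpha s_j+\lambda(D+D')\big),$$

where $D$ and $D'$ belong to the two $M$ terms.

The left side is at least $\rho K(p_j,s_j)$, because the cut after $x_j$ scores at most $\lambda$. Moreover, $K(p_j,s_j)-K(p',s_j)\ge s_j\,\omega(p'/s_j)\ln(p_j/p')$. Therefore

$$\omega(p'/s_j)\,\ln(p_j/p')\le\alpha+\lambda(D+D')/s_j.\tag{13}$$

We use this inequality twice.

a) *Beyond the median, the suffix sizes decay geometrically.* Let $2\le j\le k-1$ and $p_j\ge s_j$. Suppose that $n_{j-1}$, $n_j$, and $n_{j+1}$ are all at most $s_j/2000$. Use $\varepsilon=\lambda/20$ in the single step from $x_{j-1}$ to $x_j$. We may then take

$$\alpha=\lambda/20,\qquad p'=p_j-(1-e^{-\lambda/10})\,p_{j-2}.$$

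Since $p_{j-2}\ge0.999\,p_j$, we have $0.9\le p'/p_j\le1-0.095\lambda$. The left side of (13) is at least $\omega(0.9)\cdot0.095\lambda>0.063\lambda$.

The first choice in Lemma 7 gives $(D+D')/s_j\le2L(1/2000)<0.009$. So the right side is below $0.059\lambda$, a contradiction. Hence one of the three sizes exceeds $s_j/2000$, and

$$s_{j-2}\ge1.0005\,s_{j+1}.\tag{14}$$

b) *The remote tail cannot be long.* Choose a cut with at least 125,000 cells on each side. After reversing the sequence if necessary, its index $j_0$ satisfies $p_{j_0}\ge s_{j_0}$. Put $i=j_0+111{,}000$. Applying (14) 37,000 times gives $s_i\le e^{-18}p_i$.

Starting at $x_{i+1}$, take 140 steps with $\varepsilon=\lambda/20$. If $n_{i+141}\le n_{i+142}$, let $j=i+141$, so that $s_j\ge n_j$. Otherwise let $j=i+142$ and take one more step with $\varepsilon=0$, so that (8) gives (11). In both cases Lemma 7 allows $D+D'\le6s_j$. We may take

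$$\alpha=7\lambda,\qquad p'=e^{-14\lambda}p_i+(p_j-p_i)=p_j\big(\delta+(1-\delta)e^{-14\lambda}\big),$$

where $\delta=(p_j-p_i)/p_j\le e^{-18}$.

The function $-\ln(\delta+(1-\delta)e^{-14\lambda})$ is concave in $\lambda$ and vanishes at 0. Hence

$$\ln(p_j/p')\ge-\lambda\ln(e^{-18}+e^{-14})>13.9\lambda.$$

Also $p'/s_j\ge e^4$, and $\omega(e^4)>0.98$. The left side of (13) thus exceeds $13.6\lambda$, while the right side is at most $13\lambda$. This contradiction completes the proof. □

## 5. Random samples

A sample of a continuous attribute is seldom ordered, since each bin holds one example. We now show that it is enough for the population to be ordered.

A monotone transformation makes the attribute uniform on $(0,1)$. Let $\eta(v)$ be the class distribution at value $v$. The population cell of an interval $A$ is $\int_A\eta$.

**Theorem 3.** *Suppose that $\eta$ has positive components on $(0,1)$, has one-sided limits throughout $[0,1]$, and is not almost everywhere constant. Then the population has an optimal partition. There is a $c>0$ such that, with probability at least $1-2e^{-cn}$, every optimal partition of $n$ independent examples has the arity of some optimal partition of the population.*

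**Proof:** Let $\lambda>0$ be the supremum of $GR$ over finite interval partitions of the population. Divide all sample counts by $n$. Let $d$ be the supremum, over intervals and classes, of the absolute difference between the sample and population counts.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function deviates from the true one by more than $\xi$ with probability at most $2e^{-2n\xi^2}$. Applied to the sum of the attribute value and the class index, it gives $\Pr(d>2\xi)\le2e^{-2n\xi^2}$.

It therefore suffices to consider any sequence of samples with $d\to0$, with optimal partitions $\mathcal T_i$. We show that along a subsequence they have the arity of a population optimum.

*A limit exists.* We have $\liminf GR(\mathcal T_i)\ge\lambda$, so $\kappa(\mathcal T_i)$ is bounded. The $r$th largest interval has size at most $1/r$. Hence the intervals after the $r$ largest have total size $O(1/\ln r)$, uniformly in $i$.

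Pass to a subsequence along which the endpoints of the $r$th largest interval converge for every $r$, counting missing intervals as empty. The limits of positive length form a finite or countable partition $\mathcal T$, up to a null set. The tail bound gives $IG(\mathcal T_i)\to IG(\mathcal T)$, and Fatou's lemma gives $\kappa(\mathcal T)\le\liminf\kappa(\mathcal T_i)$. Thus $J(\mathcal T)\ge0$.

If one interval of $\mathcal T_i$ held all but a fraction $\delta\to0$ of the sample, we would have $IG=O(\delta)$ and $\kappa\ge\delta\ln(1/\delta)$. This would force $GR\to0$. So $\mathcal T$ has at least two intervals.

*The limit is finite.* Every countable partition with finite $\kappa$ has $J\le0$. To see this, keep its $r$ longest intervals and turn each gap between them, or at an end, into one interval. This does not increase $\kappa$, and $IG$ converges as $r\to\infty$.

If $\mathcal T$ were infinite, its intervals would accumulate at some point from one side. Let $\bar\eta$ be the corresponding one-sided limit. Choose an interval $A$ that abuts this point, is a union of infinitely many members of $\mathcal T$, and is so short that $\eta\ge(1-\lambda/2)\bar\eta$ on it.

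By (1) and the monotonicity and homogeneity of $K$, these members have Gain Ratio at most $\lambda/2$. Merging them would give $J>0$, which is impossible. So $\mathcal T$ is finite and optimal. Let $k$ be its arity.

*No further intervals remain.* Suppose that the intervals of $\mathcal T_i$ other than the $k$ largest have total size $\delta>0$. Then $\delta\to0$. Absorb each run of them into a neighboring large interval.

The class frequencies in the large intervals stay bounded away from zero, so $IG$ falls by $O(\delta)$. Meanwhile $\kappa$ falls by at least $\delta\ln(1/\delta)-O(\delta)$. For large $i$ this increases the Gain Ratio, contradicting optimality. □

Likelihood ratio order makes each sum $\sum_{y'\ge y}\eta_{y'}$ monotone, so ordered populations have one-sided limits. Positive class probabilities also force $GR<1$. Theorems 1 and 2 thus give the following.

**Corollary 2.** *Let the population be ordered and non-constant, with positive class probabilities. With probability at least $1-2e^{-cn}$, every optimal partition of the sample has fewer than 250,000 intervals. If there are two classes, it has exactly two.*

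The constant $c$ depends on the population, and a weak trend may require a very large sample. The partition into single examples already scores the class entropy divided by $\ln n$.

## 6. Discussion

We now examine how much of the hypotheses is needed. In each construction below the optimum is strict, so the real counts can be approximated by rationals and scaled to integers.

Elomaa and Rousu (1999) consider two other normalizations of the Information Gain. The Normalized Distance Measure (López de Màntaras, 1991) is optimized by maximizing $IG/(\kappa+H_0-IG)$, where $H_0$ is the class entropy. The Balanced Gain is $IG$ divided by the logarithm of the arity. Both are well-behaved, like the Gain Ratio, but neither has bounded arity.

**Theorem 4.** *For every $k\ge3$ and each of these two functions, there is a monotone two-class attribute whose unique best partition has $k$ intervals. The same holds for the Gain Ratio on a two-class attribute with a unimodal class frequency.*

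**Proof:** Take a bin of size 1 and class frequency $1/2$, followed by $k-1$ bins of size $\varepsilon$ with fixed, strictly increasing frequencies above $1/2$. Every partition has $IG=a\varepsilon+O(\varepsilon^2)$ for some coefficient $a$. By strict concavity of entropy, $a$ is largest only when all bins are separated. The denominator $\kappa+H_0-IG$ tends to $\ln2$ for every partition, which settles the Normalized Distance Measure.

For the Gain Ratio, replace the last bin by a second bin of size 1 and frequency $1/2$. Every partition now has $\kappa\to\ln2$, and the same argument applies.

For the Balanced Gain, follow the first bin by bins of size $\varepsilon^{2i}$ and frequency $1/2+\varepsilon^{k-i}$, for $1\le i<k$. Expand the entropy to second order at $1/2$. Each interval other than the first contributes $(2+o(1))\varepsilon^{2k}$ to $IG$, and the remaining terms are $O(\varepsilon^{2k+2})$. The score of a partition of arity $j$ is thus asymptotically proportional to $(j-1)/\ln j$, which increases strictly with $j$. □

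With two classes, the values of a nominal attribute can always be put in order. With three they cannot, and Corollary 1 has no analogue.

**Theorem 5.** *For every $k$ there is a three-class nominal attribute whose unique optimal grouping has $k+2$ groups.*

**Proof:** Let $\varepsilon\to0$. Take two large values with cells $z^\pm=(1\pm\varepsilon,1\mp\varepsilon,1)/6$, and put $\lambda=GR(z^+,z^-)=\Theta(\varepsilon^2)$. Then $F$ vanishes at $z^+$, $z^-$, and $z^++z^-$.

Let $\tau=\varepsilon^{3/2}$. For $1\le i\le k$, choose a distribution $R_i=(i\tau/k,\,t_i,\,1-i\tau/k-t_i)$ with $0\le t_i\le\tau$ and the same entropy as $(\tau,0,1-\tau)$. This is possible by the intermediate value theorem. Add $k$ small values with cells $\delta R_i$, where $\delta$ is defined by $F(\delta R_i)=\delta\lambda/2$. Thus $\delta=\exp(-\Theta(\varepsilon^{-2}))$.

Measure contributions to $\sum F$ in units of $\delta\lambda$. We have $\partial F/\partial z_y=\ln(3z_y/|z|)+\lambda(1+\ln|z|)$ and $\varepsilon\tau=o(\lambda)$. So a small value contributes:

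- $1/2$ if it forms a group alone;
- $1-\ln2+o(1)$ if it is grouped with exactly one large value;
- $1+o(1)$ if it is grouped with both.

A group of two or more small values and no large one has a contribution tending to $-\infty$. Indeed, forming it loses information $\Omega(\delta\tau)$, and $\tau/\lambda\to\infty$.

All groupings that separate $z^+$ from $z^-$ have $K=\ln2+o(1)$. By (2), the finest has $J=-(k/2+o(1))\delta\lambda$. Every other one has a $J$ smaller by $\Omega(\delta\lambda)$, because $1-\ln2<1/2$. The remaining non-trivial groupings have $J\le-(1/2-o(1))\delta\lambda$ and $K=o(1)$. Since $GR=\lambda+J/K$, the finest grouping is the unique optimum. □

Theorem 1 and Corollary 2 identify a setting in which multisplitting has nothing to add to binarization, since both make the same cut. We have not tested how much of the similarity observed by Elomaa and Rousu (1999) this explains.

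## 7. Conclusion and future work

Well-behavedness determines where the Gain Ratio may cut, and a trend in the class distribution limits how often it does. With two classes it cuts exactly once. With any number of classes ordered by likelihood ratio, a bounded number of cuts suffices.

The main open problem is the best constant in Theorem 2. We have shown only that it lies between 3 and 250,000, and we expect it to be near the lower end. It would also be useful to obtain explicit sample sizes in Corollary 2, and to know which other pairs of impurity measure and split penalty satisfy Theorem 1.
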